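# How Far Can You Trust the Vectors in Your Vector Database? Near-Optimal Poisoning Defenses from Natural Hubness

Claude

*Autonomous unpublished manuscript*

## Abstract

The Black-Hole Attack of Li et al. can take over most top-$k$ results of a vector database with about 1% injected vectors. Its authors leave open whether a defense can withstand adaptive attackers without destroying recall. We answer this question for exact top-$k$ search, with recall averaged over the query distribution, and for defenses that judge records by their vectors alone.

Let $H(m)$ be the share of clean search results held by the $m$ most popular honest records. Our **Quota Defense** is given a bound $m$ on the number of injections and a large enough sample of queries that the attacker has not seen. It deletes at most $2m$ records and loses at most $(3+\varepsilon)H(m)$ recall in expectation, for every corpus, query distribution, dimension and attack. Conversely, if honest distances have no ties, every defense can be made to lose $H(m)/2$.

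We also determine the cost of having no query sample. Consider $n$ i.i.d. records in dimension $d$ with little natural hubness, queries distributed like the corpus, and an attacker who has exported all but $h$ records. Put $\kappa=\min\{d,n/(h+1)\}$. The best worst-case loss is $\min\{1,m\kappa/n\}$ up to factors polynomial in $k$ and $\log n$, once $m$ and $\kappa$ exceed such a factor. Finally, in the Gaussian model of Li et al., with Euclidean distance, fixed $k$ and $\operatorname{tr}\Sigma^2/\|\Sigma\|^2\gg\log n$, the best achievable recall falls from $1-o(1)$ to $o(1)$ at $m=n^{2/3+o(1)}$.

## 1 Introduction

A vector database answers a query with the $k$ stored vectors closest to it, and downstream applications treat the attached records as evidence. Anyone who can write to the database can therefore compete for that position. In high dimension, a well-placed vector can be retrieved for a large fraction of all queries [3, 4].

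Li et al. [1] showed how little this takes. Their Black-Hole Attack inserts vectors near cluster centroids, computed from a full export, a partial export, or public surrogate queries. None of the defenses they test is satisfactory. Centering and normalizing the embeddings suppresses the attack but lowers recall to 59–77%. Their probe-based filter cuts the malicious share of HotpotQA results from 77% to 7% under full export, but only from 93% to 92% under the surrogate attack. They pose a robust and adaptive defense as an open problem.

The difficulty is that clean corpora already contain *hubs*, records that are retrieved unusually often [2]. A defense that removes popular records also removes the most useful ones, and an attacker who knows the defense can stay just below its threshold. This leads to our question: *how much recall can the best defense keep against the best attack?*

We show that, given enough private sample queries, the answer is determined within a constant factor by one statistic of the clean database: the share of results held by its $m$ largest natural hubs. The strength of the undefended attack plays no role.

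**Example 1.1.** Deleting over-retrieved records once does not work, because the attacker can hide a second layer of vectors behind the first. Deleting them repeatedly does not work either. If one query is frequent, its current top result is always over-retrieved, and the loop erases the corpus. The Quota Defense replays sample queries one at a time and retires a record once it has been returned $\tau$ times. Each sample query is spent only once, and this prevents the cascade.

We make the following contributions.

1. **An adaptive defense.** Given the budget $m$ and enough private sample queries, the Quota Defense has expected recall loss at most $(3+\varepsilon)H(m)$ and malicious share at most $(1+\varepsilon)H(m)$. It needs no trusted records and no assumption on the geometry (Theorem 5.4).
2. **A matching limit on each corpus.** Without distance ties, an attacker with a full export forces every vector-only defense to lose $H(m)/2$. For i.i.d. corpora, a weaker limit holds without any export (Theorem 6.1).
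3. **The price of each attack path.** For i.i.d. corpora with little hubness, we determine the worst-case loss of defenses that see only the corpus, up to factors polynomial in $k$ and $\log n$. If queries follow the corpus distribution, an export multiplies the attacker's power by $\kappa$. If queries may be shifted, $\mathrm{poly}(k,\log n)$ vectors defeat every such defense, already in dimension $\mathrm{poly}(k,\log n)$ (Theorems 5.5 and 6.3).
4. **A sharp Gaussian threshold.** Under the conditions in the abstract, the defensible budget is $n^{2/3+o(1)}$. We also give the exact exponent when queries are offset from the corpus (Theorem 6.2).

## 2 Background and Existing Defenses

**R1: Hubness Mitigation.** These methods transform embeddings or rescale scores, for example with a bank of reference queries [5]. They have been tested against injected hubs with mixed results [1, 3]. Ben-Tov, Herzberg and Sharif [6] obtain a better empirical trade-off by retraining the encoder. They also find that natural hubness correlates with vulnerability across 40 retrievers, yet show by counterexample that its absence does not imply robustness. Our results show that it does once the database is defended.

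**R2: Hub Detection.** Li et al. [1] and Habler et al. [7] flag records with unusual hit counts. Pathak and Sharma [8] apply such a test at admission, using sentinel queries. They report that it also flags 86% of natural hubs, and they leave adaptive multi-document attacks out of scope. These are the algorithms closest to ours, and we take the hit count from them. Their evidence is empirical.

**R3: Certificates and Limits.** Certified methods for RAG [10] and nearest-neighbor classification [11] protect an output when few of the retrieved records are poisoned. They do not bound how often poison fills the list. Pathak and Sharma [9] bound the advantage of an admission test by the total variation distance between malicious and benign uploads, and argue from experiments that this distance is small for their targeted attack. Our lower bounds prove the indistinguishability they need and also cover defenses that act at query time.

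To our knowledge, no earlier work characterizes the achievable recall under arbitrary insertions. We borrow several general ideas. Measuring robustness by the influence of small subsets is the resilience principle of [12]. Quotas are familiar from online budgeted matching [13]. Stopping at a random time is an online-to-batch conversion [14], and our use of two folds is a form of cross-fitting [15].

## 3 Threat Model and Overview

A *record* is a vector in $\mathbb R^d$ together with a tag in $[0,1]$. Honest tags are independent and uniform, and all records are distinct. A query $q$ orders records by Euclidean distance and breaks ties by tag. For unit-length records this is also the cosine order. Let $R_W(q)$ be the first $\min\{k,|W|\}$ records of a set $W$.

The honest corpus $D$ has $n\ge k$ records, and queries are drawn independently from a distribution $Q$. In the *i.i.d. model*, the honest vectors are independent draws from a distribution $\mu$.

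*Attacker's Goal.* The attacker adds a set $P$ of at most $m$ records, where $1\le m\le n$, and chooses their vectors and tags. The defense answers $q$ with a set $\mathrm{Ans}(q)$ of at most $k$ records from $U=D\cup P$. The attacker wants a large recall loss or malicious occupancy:

$$
\mathrm{Loss}=1-\frac{\mathbb E_q|\mathrm{Ans}(q)\cap R_D(q)|}{k},
\qquad
\mathrm{MO}=\frac{\mathbb E_q|\mathrm{Ans}(q)\cap P|}{k}\le \mathrm{Loss}.
$$

*Attacker's Capabilities.* The attacker knows $Q$, $\mu$ and the defense, but not its random choices, and has unlimited computation. It sees all of $D$ except the records at $h$ fixed indices, which we call *hidden*. Unless stated otherwise, $h=0$. The attack paths of [1] correspond to:

1. full export, or a poisoned public dataset: $h=0$;
2. partial export: $0<h<n$;
3. the surrogate attack: $h=n$.

*Defender's Capabilities.* The defender receives $n,m,k$ and the unordered set $U$. It has no content, timestamps or provenance. It may also hold $T$ *private probes*, which are samples from $Q$ independent of $D$ and $P$. A defense with no probes and no memory of earlier queries is *corpus-only*. The normalizations and the hit-count filter of [1] are of this kind.

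**Definition 3.1.** The *share* of a set $A$ in a database $W$, and the *hub mass* of $W$, are

$$
w_W(A)=\frac{\mathbb E_q|R_W(q)\cap A|}{k},
\qquad
H_W(r)=\max_{|A|\le r}w_W(A).
$$

Write $H=H_D$. In the i.i.d. model, write $\bar H=\mathbb E H_D$.

Shares are additive, so $H(r)/r$ is non-increasing and $H(m)\ge m/n$. Throughout,

$$
\ell=k+\lceil\ln n\rceil,\qquad \kappa=\min\{d,\ n/(h+1)\},
$$

and $C$ denotes absolute constants.

*Overview.* Section 4 describes the defense, Section 5 proves the upper bounds, and Section 6 proves the lower bounds.

## 4 The Quota Defense

### 4.1 Retiring Records

Fix probes $q_1,\dots,q_T$ and an integer quota $\tau\ge1$. A *pass* starts with $S_0=\emptyset$ and a zero counter on each record. For $t=1,\dots,T$:

1. Retrieve $A_t=R_{U\setminus S_{t-1}}(q_t)$.
2. Add one to the counter of each record in $A_t$.
3. Let $S_t$ be the set of records whose counter has reached $\tau$. These are *retired*.

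The quota is *feasible* if $|S_T|\le2m$.

### 4.2 Choosing the Quota

The quota $T+1$ is always feasible. Binary search on $\{1,\dots,T+1\}$ therefore finds a feasible $\tau$ such that $\tau=1$ or $\tau-1$ is infeasible. This does not require feasibility to be monotone.

Take the pass with this quota, draw $t$ uniformly from $\{1,\dots,T\}$, and output

$$W=U\setminus S_{t-1}.$$

Later queries are answered by ordinary search in $W$. Preprocessing takes $O(T\log(T+1))$ searches, and nothing is added at query time.

### 4.3 Corpus-Only Variant

Put each record of $U$ independently into fold $F_1$ with probability $\gamma=1/(4\ell)$, into fold $F_2$ with probability $\gamma$, and otherwise into neither. For $i=1,2$, run the Quota Defense on $U\setminus F_i$, with $n$ probes drawn uniformly with replacement from $F_i$. Call the output $W_i$, taking $W_i=U$ if $F_i$ is empty. Answer queries from $W=W_1\cup W_2$.

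Here the probes may be known to the attacker, and some may be its own records.

## 5 Theoretical Analysis of the Quota Defense

### 5.1 Private Probes

Retiring a record sends its traffic to others, which may then retire in turn. The key lemma says that this cannot cascade through the honest corpus.

**Lemma 5.1.** Let the probes be arbitrary. For $x\in D$ let $c(x)=|\{t:x\in R_D(q_t)\}|$, and let $K$ be the sum of the $m$ largest values of $c$. Every quota $\tau>K/m$ is feasible. Consequently the chosen quota satisfies $m\tau\le K+m$.

*Proof.* Let $Z=S_T\cap D$. We claim that for each $t$,

$$|A_t\cap Z|\le|R_D(q_t)\cap Z|.$$

This is clear if $A_t\cap D\subseteq R_D(q_t)$. Otherwise $A_t$ contains an honest record that comes after all of $R_D(q_t)$. It then contains all of $R_D(q_t)\setminus Z$, since those records never retire. This leaves at most $k-|R_D(q_t)\setminus Z|=|R_D(q_t)\cap Z|$ places for $Z$.

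Summing over $t$ gives $\tau|Z|\le\sum_{x\in Z}c(x)$. If $|Z|\ge m$, the right side is at most $|Z|K/m$, contradicting $\tau>K/m$. Hence $|S_T|\le|Z|+|P|<2m$. For the chosen quota, $\tau-1$ is zero or infeasible, so $\tau-1\le K/m$. ∎

**Lemma 5.2.** Search in $W=U\setminus S$ has $\mathrm{Loss}\le w_W(P)+H(|S|)$.

*Proof.* Fix $q$. Suppose some $x\in R_D(q)\setminus S$ is missing from $R_W(q)$. Then $R_W(q)$ consists of $k$ records ahead of $x$, each in $P$ or in $R_D(q)$, so exactly $|R_W(q)\cap P|$ correct records are missing. Otherwise every missing record lies in $R_D(q)\cap S$. Average over $q$. ∎

We use the following standard maximal inequality.

**Lemma 5.3.** Consider $N$ adapted sequences $(Y^j_t)_{t\le T}$ with values in $[0,1]$, and let $y^j_t$ be the conditional mean of $Y^j_t$ given the past. For every real $s$,

$$
\mathbb E\max_{j\le N}\sum_t\big(sY_t^j-(e^s-1)y_t^j\big)\le\ln N .
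$$

*Proof.* By convexity, $\mathbb E[e^{sY^j_t}\mid\text{past}]\le\exp((e^s-1)y^j_t)$. So the exponential of each sum has mean at most one. Bound the maximum of the exponentials by their sum and apply Jensen's inequality. ∎

**Theorem 5.4.** Fix any $D$, $Q$ and $P$ with $|P|\le m$, and let $0<\varepsilon\le1$. With $T\ge1$ private probes, the Quota Defense deletes at most $2m$ records and satisfies

$$
\mathbb E\,\mathrm{MO}\le(1+\varepsilon)H(m)+\xi,
\qquad
\mathbb E\,\mathrm{Loss}\le(3+\varepsilon)H(m)+\xi,
$$

where

$$
\xi=\frac{2\big(m\ln(e^2n/m)+\ln(T+1)\big)}{\varepsilon T}.
$$

*Proof.* Put $s=\ln(1+\varepsilon)\le1$.

*Step 1 (the quota is small).* Apply Lemma 5.3 to the sequences $|R_D(q_t)\cap A|/k$, one for each $m$-subset $A$ of $D$. This gives

$$s\,\mathbb EK/k\le\varepsilon TH(m)+m\ln(en/m).$$

*Step 2 (from probes to fresh queries).* For each fixed quota, the sequence $|A_t\cap P|/k$ is adapted and has conditional mean $w_{U\setminus S_{t-1}}(P)$. For the chosen quota, its sum is at most $m\tau/k\le(K+m)/k$ by Lemma 5.1. Apply Lemma 5.3 with parameter $-s$ to these $T+1$ sequences. Since the stopping index is uniform,

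$$
\frac{\varepsilon}{1+\varepsilon}\,T\;\mathbb E\,w_W(P)\le\frac{s\,(\mathbb EK+m)}{k}+\ln(T+1).
$$

*Step 3 (combining the bounds).* Substituting Step 1 gives the bound on $\mathrm{MO}=w_W(P)$. Lemma 5.2 adds at most $H(2m)\le2H(m)$ for the loss. ∎

*Interpretation.* The injected records get essentially no more exposure than the $m$ most popular honest records had. Since $H(m)\ge m/n$, taking $T$ of order $\varepsilon^{-2}n\ln(2n/\varepsilon)$ always makes $\xi\le\varepsilon H(m)$. Rescaling $\varepsilon$ gives the bounds quoted in the introduction.

*Other similarities and query drift.* The proof uses only that each query puts the records in a fixed order. It therefore covers inner products and any other score of a query–record pair. If the probes come from a distribution within total variation distance $\beta$ of $Q$, each share and each loss changes by at most $\beta$. The loss bound then grows by at most $4\beta$.

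### 5.2 The Corpus as Its Own Probe Set

**Theorem 5.5.** In the i.i.d. model with $Q=\mu$, for every $\mu$ on $\mathbb R^d$ and every attacker with $h$ hidden records, the corpus-only Quota Defense satisfies

$$
\mathbb E\,\mathrm{Loss}\le C\min\left\{\bar H(m)+\frac{\ell^2md}{n},\ \ \frac{n}{h+1}\Big(\bar H(m)+\frac{\ell^2m}{n}\Big)\right\}.
$$

The defense does not need to know $h$ or which records are hidden.

*Proof.* We may assume $n\ge8\ell$ and $m\le n/2$, and for the second bound $h\ge1$. Otherwise the claims are trivial.

*Step 1 (reduction to one fold).* Every record lies outside at least one fold. A record missing from $W$ was therefore deleted by one of the two runs, so $|U\setminus W|\le4m$. A record of $W_i$ that is retrieved from $W$ is also retrieved from $W_i$. By Lemma 5.2 and symmetry,

$$\mathbb E\,\mathrm{Loss}\le2\,\mathbb E\,w_{W_1}(P)+4\bar H(m).$$

Let $J=D\cap F_1$ and $D_1=D\setminus J$, and let $J'$ be the hidden part of $J$. Write $N=|J|$ and $N'=|J'|$. By Chebyshev's inequality, $\gamma n/2\le N\le3\gamma n/2$ except with probability $16\ell/n$. For the second bound we also require $N'\ge\gamma h/2$, which fails with probability at most $16\ell/h$. These probabilities are absorbed in the respective bounds.

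Condition on a fold assignment of the honest indices that meets the requirements. The honest records remain i.i.d., and $|D_1|\ge n/2$.

*Step 2 (removing a fold preserves hub mass).* Let $u(q)$ be the probability that a fresh record precedes the $k$-th record of $D_1$. Markov's inequality for $2^{-\mathrm{Bin}(r,u)}$ gives

$$
\Pr[\mathrm{Bin}(r,u)<k]\le2^{k-1}(1-u/2)^r. \tag{1}
$$

Thus $u(q)>4\ell/n$ has probability at most $2^ke^{-\ell}\le1/n$. When $u(q)\le4\ell/n$, adding $J$ leaves the result for $q$ unchanged with probability at least $(1-4\ell/n)^N\ge e^{-3}$. Applying this to the $m$ most popular records of $D_1$ gives

$$\bar H(m)\ge e^{-3}\big(\mathbb EH_{D_1}(m)-1/n\big).$$

Hence $\mathbb EH_{D_1}(m)\le C\bar H(m)$.

*Step 3 (occupancy on the fold).* Let $f(q)=|R_{W_1}(q)\cap P|/k$ and $X=\sum_{q\in J}f(q)$. Given $U$ and the folds, apply Theorem 5.4 with $\varepsilon=1$, honest corpus $D_1$, and the uniform query distribution on $F_1$. The fold has at most $2n$ members, of which at most $m$ are injected. Therefore

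$$
\mathbb EX\le2\,\mathbb E\max_{A\subseteq D_1,\ |A|=m}\ \sum_{q\in J}\frac{|R_{D_1}(q)\cap A|}{k}+Cm\ell .
$$

The maximum does not involve $P$, and given $D_1$ the set $J$ is an i.i.d. sample from $Q$. Lemma 5.3 with $s=1$ and Step 2 give

$$
\mathbb EX\le C\big(N\bar H(m)+m\ell\big). \tag{2}
$$

*Step 4 (hidden records).* Condition further on $D\setminus J'$, on $P$ and on the folds of $P$. Then $J'$ is still an i.i.d. sample from $Q$, while $W_1$ ranges over a fixed family of at most $(2n+1)^{2m}$ sets. Lemma 5.3 with $s=-1$ gives

$$(1-e^{-1})\,N'\;\mathbb E\,w_{W_1}(P)\le\mathbb EX+2m\ln(2n+1).$$

Together with (2), this proves the second bound.

*Step 5 (full export).* Now condition only on $D_1$. We have $W_1=D'\cup P'$, where $D'$ omits at most $2m$ records of $D_1$ and $|P'|\le m$. Also $f=\frac1k\sum_{j=1}^k\mathbf 1_{E_j}$, where

$$E_j=\{q:\text{at least $j$ records of $P'$ precede the $(k-j+1)$-th record of $D'$}\}.$$

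If $D'$ has no such record, every record counts as preceding it. Let $\mathcal E$ be the class of these sets over all $j$, $D'$ and $P'$.

Fix $j$, $D'$ and $2N$ queries. Whether a record $(p,z)$ precedes the relevant record of $D'$, for each of these queries, is decided by the signs of $4N$ affine functions of $(p,\|p\|^2,z)\in\mathbb R^{d+2}$. These have at most $(8N+1)^{d+2}$ sign patterns. The growth function $\Pi$ of $\mathcal E$ thus satisfies

$$
\Pi(2N)\le k\,(n+1)^{2m}\big(1+(8N+1)^{d+2}\big)^m\le e^{Cmd\ell}.
$$

Let $\hat Q$ be the empirical distribution of $J$. The relative Vapnik–Chervonenkis inequality (see [16, Section 5.1]) states that

$$
\Pr\big[\exists E\in\mathcal E:\ Q(E)-\hat Q(E)>\eta\sqrt{Q(E)}\big]\le4\,\Pi(2N)\,e^{-N\eta^2/4}.
$$

So with probability at least $1-1/n$, every $E\in\mathcal E$ has $Q(E)\le2\hat Q(E)+Cmd\ell/N$. Averaging over $j$ gives

$$\mathbb E\,w_{W_1}(P)\le 2\,\mathbb EX/N+Cmd\ell/N+1/n.$$

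Together with (2), this proves the first bound. ∎

## 6 Attacks Against Every Defense

### 6.1 Imitating Natural Hubs

**Theorem 6.1.** The following bounds hold for every defense, even one that knows $Q$, $\mu$ and the attack strategy.

(a) Fix the honest vectors, and suppose their distances to $q$ are distinct for $Q$-almost every $q$. An attacker with a full export can force $\mathbb E\,\mathrm{Loss}\ge H(m)/2$.

(b) In the i.i.d. model, let $1\le r\le m$ and $\eta=\sqrt{r/m}$. An attacker with no export can force

$$\mathbb E\,\mathrm{Loss}\ge\bar H(r)-\eta\big(5+2\ln(1/\eta)\big).$$

*Proof.* (a) Copy the $m$ most popular vectors and give the copies fresh uniform tags. Suppose $j$ members of $R_D(q)$ were copied. Given $U$ and $q$, there are $k-j$ records that are surely correct and $2j$ that are correct with probability $1/2$. All others are wrong. Any $k$ records thus contain at most $k-j/2$ correct ones in expectation, and $\mathbb E_q\,j=kH(m)$.

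(b) We regard $\mu$ as a distribution on records, tags included.

*Step 1 (a fixed region contains the hubs).* Let $S(D)$ be the $r$ most popular of the records $x_1,\dots,x_n$, with ties broken by tag. Define

$$\varphi(x)=\Pr[x_1\in S(D)\mid x_1=x],\qquad A=\{x:\varphi(x)\ge\eta\}.$$

Since $n\,\mathbb E\varphi=r$, we have $n\mu(A)\le r/\eta$.

For fixed $q$, the probability $u$ that a fresh record precedes $x_1$ is uniform on $[0,1]$. By (1), $\Pr[x_1\in R_D(q)\mid x_1]\le2^ke^{-nu/2}$. Hence

$$
\mathbb E\,w_D(S(D)\setminus A)\le\frac nk\int_0^1\min\{\eta,\,2^ke^{-nu/2}\}\,du\le\frac{2\eta}{k}\Big(1+\ln\frac{2^k}{\eta}\Big).
$$

It follows that $\mathbb E\,w_D(A)\ge\bar H(r)-\eta(4+2\ln(1/\eta))$. If $\mu(A)=0$, the claimed lower bound is negative and we are done.

*Step 2 (flooding the region).* Inject $m$ independent records from $\mu(\cdot\mid A)$. Let $N_A=|D\cap A|$. Given $U$, the honest records in $A$ are a uniformly random $N_A$-subset of the $N_A+m$ records in $A$. The expected number of them in an answer is therefore at most $k\,\mathbb EN_A/m\le k\eta$. So $\mathbb E\,\mathrm{Loss}\ge\mathbb E\,w_D(A)-\eta$. ∎

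*Interpretation.* By Theorem 5.4 and part (a), with enough probes the optimal loss on each tie-free instance lies between $H(m)/2$ and $(3+\varepsilon)H(m)$. Part (b) shows that forbidding exports does not rescue a corpus whose results are concentrated on $r\ll m$ records.

### 6.2 The Gaussian Threshold

Li et al. explain their attack with an anisotropic Gaussian model. We compute how many injections a defended database can absorb in that model. We also allow the queries to be offset by a vector $v$, since they observe such a gap between queries and documents.

**Theorem 6.2.** Use Euclidean distance, fix $k$, and let $n\to\infty$. Let $\mu=\mathcal N(x_0,\Sigma)$ and $Q=\mathcal N(x_0+v,\Sigma)$, where $d,x_0,\Sigma,v$ may depend on $n$. Put $\sigma^2=\operatorname{tr}\Sigma^2$, and assume

$$
\frac{\sigma^2}{\|\Sigma\|_{\mathrm{op}}^2\ln n}\to\infty,
\qquad
\frac{v^\top\Sigma v}{\sigma^2}\to\rho\in[0,\infty).
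$$

Let $\theta=2/(3+2\rho)$ and fix $\varepsilon>0$.

(a) If $m\le n^{\theta-\varepsilon}$, the Quota Defense with $n$ private probes has $\mathbb E\,\mathrm{Loss}\to0$ against every attacker.

(b) If $m\ge n^{\theta+\varepsilon}$, an attacker with no export forces $\mathbb E\,\mathrm{Loss}\to1$ against every defense.

*Proof.* Translate so that $x_0=0$, and write $q=v+g$ with $g\sim\mathcal N(0,\Sigma)$. The query orders vectors $x$ by decreasing $a+b$, where

$$
a=\frac{\operatorname{tr}\Sigma-\|x\|^2+2\langle v,x\rangle}{\sigma},
\qquad
b=\frac{2\langle g,x\rangle}{\sigma}.
$$

Note that $a$ does not depend on the query.

*Step 1 (joint tails).* The variable $g^\top\Sigma g$ has mean $\sigma^2$ and variance at most $2\|\Sigma\|_{\mathrm{op}}^2\sigma^2$. The variable $v^\top\Sigma g$ has mean zero and variance at most $\|\Sigma\|_{\mathrm{op}}^2\,v^\top\Sigma v$. So $g^\top\Sigma g/\sigma^2\to1$ and $v^\top\Sigma g/\sigma^2\to0$ in probability. In Steps 1 and 2 it therefore suffices to treat a deterministic sequence of vectors $g$ with these limits.

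In an eigenbasis of $\Sigma$, with eigenvalues $\lambda_i$, Gaussian integration gives

$$
\ln\mathbb E_x e^{sa+tb}=\sum_i\left[\frac{s\lambda_i}{\sigma}-\frac12\ln\Big(1+\frac{2s\lambda_i}{\sigma}\Big)+\frac{2\lambda_i(sv_i+tg_i)^2}{\sigma^2(1+2s\lambda_i/\sigma)}\right].
$$

Take $(s,t)=(s_0,t_0)\sqrt{\ln n}$. Then $\max_i|s|\lambda_i/\sigma\to0$, so the right side divided by $\ln n$ tends to $(1+2\rho)s_0^2+2t_0^2$. This limit is finite and differentiable everywhere, and its Legendre transform is

$$I(\alpha,\beta)=\frac{\alpha^2}{4+8\rho}+\frac{\beta^2}{8}.$$

The Gärtner–Ellis theorem [17, Theorem 2.3.6] now applies. The probability that $(a,b)/\sqrt{\ln n}$ lies in a fixed set $\Phi$ is at most $n^{-\inf_\Phi I+o(1)}$ if $\Phi$ is closed, and at least $n^{-\inf_\Phi I-o(1)}$ if $\Phi$ is open.

*Step 2 (locating the top results).* On the ellipse $\{I\le1\}$, the sum $\alpha+\beta$ has a unique maximizer $(\alpha_*,\beta_*)$. Both coordinates are positive, and

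$$\frac{\beta_*^2}{8}=\theta,\qquad\frac{\alpha_*^2}{4+8\rho}=1-\theta.$$

Fix a small $\eta>0$. For some $\zeta>0$, the closed set of points with $\alpha+\beta\ge\alpha_*+\beta_*-\zeta$ at distance at least $\eta$ from the maximizer has $\inf I>1$. With probability tending to one, no record falls in it. The open half-plane $\alpha+\beta>\alpha_*+\beta_*-\zeta$ has $\inf I<1$, so with probability tending to one at least $k$ records fall in it. Thus, with probability tending to one over $D$ and $q$, every member of $R_D(q)$ satisfies

$$
a\ge(\alpha_*-\eta)\sqrt{\ln n}\quad\text{and}\quad b\ge(\beta_*-\eta)\sqrt{\ln n}. \tag{3}
$$

*Step 3 (below the threshold).* The Laurent–Massart inequality [18] gives

$$\Pr\big[x^\top\Sigma x>\sigma^2+2\|\Sigma\|_{\mathrm{op}}\,\sigma\sqrt y+2\|\Sigma\|_{\mathrm{op}}^2\,y\big]\le e^{-y}.$$

Taking $y=2\ln n$, all records have $x^\top\Sigma x\le(1+\eta)\sigma^2$ with probability tending to one. For such a record and a random query, $b$ is a centered Gaussian of variance at most $4(1+\eta)$. By the second condition in (3),

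$$\bar H(m)\le o(1)+m\,n^{-(\beta_*-\eta)^2/(8+8\eta)}.$$

This tends to zero when $m\le n^{\theta-\varepsilon}$ and $\eta$ is small enough. Theorem 5.4 gives (a).

*Step 4 (above the threshold).* For small $\eta$, the expected number of records that meet the first condition in (3) is at most $n^{\theta+\varepsilon/4}$ for large $n$. This set does not depend on the query. By Markov's inequality and (3), $\bar H(r)\to1$ for $r=\lceil n^{\theta+\varepsilon/2}\rceil$. Since $r/m\to0$, Theorem 6.1(b) gives (b). ∎

*Interpretation.* Without an offset, the exponent is $2/3$ for every covariance that meets the assumption. At a fixed poisoning rate such as 1%, recall under attack therefore tends to zero for every defense in this model. A query offset lowers the exponent further.

### 6.3 Decoy Topics

It remains to show that the other terms in Theorems 5.4 and 5.5 are needed. Call a pair $(\mu,Q)$ *hub-free* if $\bar H(m)\le33\ell m/n$. On such a pair, a defense with enough private probes loses only $O(\ell m/n)$.

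**Theorem 6.3.** For $0<\delta<1$ there is $\Lambda=O(\ell^3/\delta^2)$ with the following properties. The defense is not told $\mu$ or $Q$. All records are unit vectors, so both claims hold under cosine and Euclidean distance.

(a) Suppose $m,d\ge\Lambda$ and $n\ge\Lambda(T+1)$, where $T\ge0$. For every defense with $T$ private probes, there are a hub-free pair and an attacker with no export such that

$$\mathbb E\,\mathrm{Loss}\ge(1-\delta)\min\Big\{1,\ \frac{m}{\Lambda(T+1)}\Big\}.$$

(b) Suppose $m,\kappa\ge\Lambda$. For every corpus-only defense, there are a hub-free pair with $Q=\mu$ and an attacker with $h$ hidden records such that

$$\mathbb E\,\mathrm{Loss}\ge(1-\delta)\min\Big\{1,\ \frac{m\kappa}{\Lambda n}\Big\}.$$

*Proof.* Set

$$L=\lceil4/\delta\rceil,\qquad\nu=16\ell,\qquad M=16L\nu^2,\qquad\Lambda=2048L^2\nu^3.$$

We draw the instance at random and bound the average loss.

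*Step 1 (common structure).* There are $G$ groups of $B$ topics each, with $n/(2\nu)\le GB\le n/\nu$. Each record and each query has a uniformly random topic. Let $\Omega$ be the event that every topic holds between $k$ and $4\nu$ honest records. The mean count lies in $[\nu,2\nu]$, so Chernoff bounds give $\Pr[\Omega^c]\le2ne^{-\nu/8}\le1/n$.

In the instances we select, a query ranks the honest records of its own topic ahead of all other honest records. On $\Omega$, each record then has share at most $2\nu/n$. Hence $\bar H(m)\le2\nu m/n+1/n$, and the instance is hub-free.

To attack a group, the attacker inserts $L$ *decoy topics* of each size $1,\dots,4\nu$, with fresh uniform tags. This uses $F\le10L\nu^2\le M-2$ records. It attacks the first $\min\{G,\lfloor m/M\rfloor\}$ groups.

Let $V_0$ be the set of honest records in the query's topic. On $\Omega$, an attacked group has decoy topics $V_1,\dots,V_L$ of the same size as $V_0$. We will show that, on a suitable event, exchanging $V_0$ with any $V_i$ preserves the joint law of the records, the query and the probes. The defense sees only the unordered set $U$, so its expected overlap with each of these $L+1$ disjoint sets is the same. Conditionally on that event,

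$$
\mathbb E\,|\mathrm{Ans}(q)\cap V_0|\le\frac{k}{L+1}. \tag{4}
$$

*Step 2 (shifted queries).* For (a), take $G=L(T+1)$ and $B=\lfloor n/(\nu G)\rfloor$. Draw independent uniform vectors in $\{\pm d^{-1/2}\}^d$: one vector $c_{g,j}$ for each topic, and $4L\nu$ vectors $u_{g,i}$ for each group. Let $z_g=\sum_iu_{g,i}$.

Records of topic $(g,j)$ have vector $c_{g,j}$, and its queries equal $c_{g,j}+z_g$. The $i$-th decoy topic of an attacked group $g$ consists of copies of $u_{g,i}$. This attack does not look at $D$.

Call the draw *separated* if $|\langle c,c'\rangle|<1/3$ and $|\langle c,z_g\rangle|<1/3$ for all groups $g$ and all vectors $c,c'$ of distinct topics. There are at most $n^2$ conditions. By Hoeffding's inequality and $d\ge2M$, each fails with probability at most $2e^{-d/(72L\nu)}\le n^{-3}$. In a separated draw, a query has inner product above $2/3$ with its own topic and below $2/3$ with every other, as Step 1 requires.

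Condition on all topic labels. Suppose that $\Omega$ holds, the query's group $g$ is attacked, and no probe lies in $g$. Exchange the query's vector $c_{g,j}$ with a decoy vector $u_{g,i}$ of the same multiplicity, together with the tags. This preserves the law of the draw and leaves $U$, the query and all probes unchanged. So (4) holds.

A probe lies in $g$ with probability at most $T/G\le1/L$. Given that $g$ is attacked, the expected loss, counted only on separated draws, is therefore at least

$$1-\frac2n-\frac1L-\frac1{L+1}\ge1-\delta.$$

The attacked fraction of groups is at least $\min\{1,m/(2ML(T+1))\}$, and $2ML\le\Lambda$. Some separated draw achieves the average, which proves (a).

*Step 3 (an instance without shift).* For (b), take $B=\lfloor\kappa/(2M)\rfloor$ and $G=\lfloor n/(\nu B)\rfloor$. Each topic consists of $M$ *sites*, and $\mu=Q$ is uniform on all sites.

For one group, consider a graph on its $BM$ sites and $F$ decoy records. Each topic and each decoy topic is a clique, and any further edges join sites to decoy records. Its adjacency matrix $\Gamma$ has least eigenvalue at least $-1-\sqrt{FBM}\ge-\sqrt{Md}$. With $\beta=(Md)^{-1/2}$, the matrix $\mathrm{Id}+\beta\Gamma$ is positive semidefinite. Since $BM+F\le d-2$, it is the Gram matrix of unit vectors in $\mathbb R^{d-2}$.

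Tuples with equal Gram matrices differ by an orthogonal map. We can therefore fix the site vectors once, and extend them by decoy vectors for each choice of further edges. Place group $g$ on the unit sphere by

$$y\mapsto(\cos\omega\cdot e_g,\ \sin\omega\cdot O_gy)\in\mathbb R^2\times\mathbb R^{d-2}.$$

Here the $e_g$ are distinct unit vectors and the $O_g$ are independent Haar-distributed orthogonal matrices. The angle $\omega>0$ is so small that distances within groups are below distances between groups. A query then ranks its own topic first, as Step 1 requires.

*Step 4 (evading the export).* The attacker joins each decoy record to exactly those sites of its group that hold no exported record.

Condition on the sites of all honest records and of the query. Suppose that:

- $\Omega$ holds and the query's group is attacked;
- the group holds no hidden record;
- the query and the records of $V_0$ occupy distinct sites.

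Before placement, each of $V_0,\dots,V_L$ has inner product $\beta$ between its own members, $\beta$ with the query, and $0$ with every other record in the group. Exchanging $V_0$ with $V_i$ thus preserves the Gram matrix of the group's records and the query. Since $O_g$ is Haar-distributed and independent of the conditioning and of the other groups, the exchange preserves the joint law. So (4) holds.

The group holds a hidden record with probability at most $h/G\le2\nu Bh/n\le\nu/M\le1/L$. On $\Omega$, the last condition fails with probability at most $\binom{4\nu+1}{2}/M\le1/L$. Given that the group is attacked, the expected loss is at least

$$1-\frac1n-\frac2L-\frac1{L+1}\ge1-\delta.$$

The attacked fraction of groups is at least the minimum of $1$ and

$$\frac{m}{2M}\cdot\frac{\nu B}{n}\ge\frac{m\kappa\nu}{8M^2n}=\frac{m\kappa}{\Lambda n}.$$

Some choice of the matrices $O_g$ achieves the average, which proves (b). ∎

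*Interpretation.* Table 1 combines Theorems 5.4, 5.5 and 6.3. Its last row is consistent with the failure of the filter in [1] against surrogate queries. Its second row shows that no corpus-only filter can turn that paper's success under full export into a worst-case guarantee once $m$ is well above $n/d$.

**Table 1.** Best worst-case recall loss over hub-free instances. Entries are capped at one and hold up to factors polynomial in $\ell$, under the size conditions of Theorem 6.3.

| Defender | Queries | Attacker's export | Loss |
|---|---|---|---|
| $T\ge1$ private probes | any $Q$ | any | $m/T$ |
| corpus only | $Q=\mu$ | full | $md/n$ |
| corpus only | $Q=\mu$ | all but $h$ records | $\min\{md/n,\ m/(h+1)\}$ |
| corpus only | any $Q$ | any, including none | $1$ |

## 7 Conclusion

A robust and adaptive defense against the Black-Hole Attack exists for exact search, given a bound on the number of injections and a private sample of queries. With enough samples and no distance ties, its recall loss is within a constant factor of the best that any vector-only defense can achieve. That loss is the share of results held by the $m$ largest natural hubs, up to constants. Without the sample, the worst-case guarantee degrades with the dimension and the size of the export, and it disappears when queries may be shifted.

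These guarantees are averages over queries and do not protect an individually targeted query. They do not cover graph indexes whose search paths depend on the stored records. The lower bounds concern recall and do not apply to defenses that use content or provenance. The instances of Theorem 6.3 are synthetic and its constants are large, and we have not measured the Quota Defense on real embeddings.

## References

[1] H. Li, J. Zhou, J. Lao, Y. Wang, Z. Ye, Y. Cao, J. Wang, M. Tang. Can You Trust the Vectors in Your Vector Database? Black-Hole Attack from Embedding Space Defects. arXiv:2604.05480.

[2] M. Radovanović, A. Nanopoulos, M. Ivanović. Hubs in Space: Popular Nearest Neighbors in High-Dimensional Data. *JMLR* 11, 2010.

[3] T. Zhang, F. Suya, R. Jha, C. Zhang, V. Shmatikov. Adversarial Hubness in Multi-Modal Retrieval. arXiv:2412.14113.

[4] Z. Zhong, Z. Huang, A. Wettig, D. Chen. Poisoning Retrieval Corpora by Injecting Adversarial Passages. *EMNLP*, 2023.

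[5] S.-V. Bogolin, I. Croitoru, H. Jin, Y. Liu, S. Albanie. Cross Modal Retrieval with Querybank Normalisation. *CVPR*, 2022.

[6] M. Ben-Tov, Y. Herzberg, M. Sharif. The Shape of Robustness: Understanding and Mitigating Corpus Poisoning Through Embedding Geometry. arXiv:2612.42831.

[7] I. Habler, V. S. Narajala, S. Koren, A. Chang, T. Saade. Adversarial Hubness Detector: Detecting Hubness Poisoning in Retrieval-Augmented Generation Systems. arXiv:2602.22427.

[8] P. K. Pathak, T. K. Sharma. When Global Gating Is Enough: Admission-Time Hubness Control in Anisotropic Vector Retrieval Systems. arXiv:2606.19692.

[9] P. K. Pathak, T. K. Sharma. Coverage Is Not Containment: A Fundamental Limit of Admission-Time Defenses Against Coordinated Poisoning of Vector Retrieval. arXiv:2608.16044.

[10] C. Xiang, T. Wu, Z. Zhong, D. Wagner, D. Chen, P. Mittal. Certifiably Robust RAG against Retrieval Corruption. arXiv:2405.15556.

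[11] J. Jia, Y. Liu, X. Cao, N. Z. Gong. Certified Robustness of Nearest Neighbors against Data Poisoning and Backdoor Attacks. *AAAI*, 2022.

[12] J. Steinhardt, M. Charikar, G. Valiant. Resilience: A Criterion for Learning in the Presence of Arbitrary Outliers. *ITCS*, 2018.

[13] A. Mehta, A. Saberi, U. Vazirani, V. Vazirani. AdWords and Generalized Online Matching. *JACM* 54, 2007.

[14] N. Cesa-Bianchi, A. Conconi, C. Gentile. On the Generalization Ability of On-Line Learning Algorithms. *IEEE Trans. Inf. Theory* 50, 2004.

[15] V. Chernozhukov et al. Double/Debiased Machine Learning for Treatment and Structural Parameters. *Econometrics Journal* 21, 2018.

[16] S. Boucheron, O. Bousquet, G. Lugosi. Theory of Classification: A Survey of Some Recent Advances. *ESAIM: Probability and Statistics* 9, 2005.

[17] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

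[18] B. Laurent, P. Massart. Adaptive Estimation of a Quadratic Functional by Model Selection. *Annals of Statistics* 28, 2000.
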